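# A Short Proof of the Perturbation Bound for Subspace Estimation from Canonical Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Srivastava and Pimentel-Alarcón bounded the error made in estimating an $r$-dimensional subspace of $\mathbb R^m$ from $m-r$ noisy projections onto $r+1$ coordinates each. Under their assumptions on the sampling, the noise and the signal, we give a short proof that invokes no perturbation theorem and no identifiability theorem. The proof also improves their bound by a factor of $\sqrt{2r}$. The dimensional factor that remains, $\sqrt{m-r}$, is the best possible in the worst case.

## I. Introduction

This note gives an elementary proof of the main theorem of [1], which concerns the following problem. Let $1\le r<m$, let $\mathbb U\subset\mathbb R^m$ be an unknown $r$-dimensional subspace, and let $\Omega_1,\dots,\Omega_N\subset\{1,\dots,m\}$. For each $i$, let $U_i$ be an $|\Omega_i|\times r$ matrix whose columns span the projection of $\mathbb U$ onto the coordinates in $\Omega_i$. We observe

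$$V_i=U_i+Z_i,\qquad i=1,\dots,N,$$

where $Z_i$ is noise, and we want to estimate $\mathbb U$.

We view $\mathbb R^{\Omega_i}$ as a subspace of $\mathbb R^m$ by padding with zeros. We write $\sigma(M)$ for the smallest singular value of $M$, and $P_M$ for the orthogonal projector onto its column space. Projectors onto subspaces are denoted in the same way. The hypotheses of [1] are these:

- **C1.** $|\Omega_i|=r+1$ for all $i$.
- **C2.** $N=m-r$.
- **C3.** Any $\ell\ge1$ of the sets $\Omega_i$ together cover at least $\ell+r$ coordinates.
- **C4.** The $Z_i$ are independent, have a density $\nu$, and satisfy $\|Z_i\|_2\le\epsilon$.
- **C5.** $\sigma(V_i)\ge\delta>0$ for all $i$.

By **C1** and **C5**, the columns of $V_i$ span a hyperplane in $\mathbb R^{\Omega_i}$. Let $b_i\in\mathbb R^{\Omega_i}\subset\mathbb R^m$ be a unit normal to this hyperplane. The estimator of [1], [2] is

$$\hat{\mathbb U}=\ker B^{\mathsf T},\qquad B=[b_1,\dots,b_N]\in\mathbb R^{m\times N},$$

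and its error is the chordal distance

$$d_{\mathbb G}(\mathbb U,\hat{\mathbb U})=\tfrac1{\sqrt2}\,\|P_{\mathbb U}-P_{\hat{\mathbb U}}\|_{\mathrm F}.$$

Theorem 1 of [1] states that if $\mathbb U$ is in general position and **C1**–**C5** hold, then almost surely

$$d_{\mathbb G}(\mathbb U,\hat{\mathbb U})\le\frac{\epsilon\sqrt{2r(m-r)}}{\delta\,\sigma(B)}.\tag{1}$$

**In this note** we prove the following stronger statement.

> **Theorem 1.** Let $\mathbb U$ be any $r$-dimensional subspace of $\mathbb R^m$, and assume **C1**, **C2** and **C5**.
>
> **(a)** Whenever $\|Z_i\|_2\le\epsilon$ for all $i$ and $\sigma(B)>0$,
> $$d_{\mathbb G}(\mathbb U,\hat{\mathbb U})\le\frac{\epsilon\sqrt{m-r}}{\delta\,\sigma(B)}.\tag{2}$$
>
> **(b)** If **C3** and **C4** also hold, then $\sigma(B)>0$ almost surely. Hence (2), and with it (1), holds almost surely.

Section III contains the whole proof. The sections after it are supplements. Section IV treats fixed noise and almost every $\mathbb U$, which includes the noiseless case. Section V shows that $\sqrt{m-r}$ cannot be replaced by any smaller function of $m$ and $r$.

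**Example 1.** Let $\mathbb U$ be the first coordinate axis of $\mathbb R^3$, with $\Omega_1=\{1,2\}$ and $\Omega_2=\{1,3\}$. For $i=1,2$ take $U_i=[1,\ 0]^{\mathsf T}$ and $V_i=[1,\ 0.1]^{\mathsf T}$. Then $\epsilon=0.1$, $\delta=\sqrt{1.01}$ and $\sigma(B)=1/\sqrt{1.01}$. To four decimals, the error is $0.1400$, the right side of (2) is $0.1414$, and the right side of (1) is $0.2000$.

## II. Motivation

Pimentel-Alarcón, Boston and Nowak [2] showed that, given **C1** and **C2**, condition **C3** is necessary and sufficient for almost every subspace to be determined by its noiseless projections. Their theorem underlies a number of results on matrix and tensor completion, subspace clustering and robust PCA, which are listed in [1, Sec. II]. The bound (1) was proposed as a step toward noisy versions of these results, so it is useful to know how little its proof requires.

The only earlier proof of (1) that we know is the one in [1]. It forms the noiseless counterpart $A$ of $B$. Through three lemmas and three corollaries, it then carries the error from the local bases to the local projectors, to sign-aligned normal vectors, to $A-B$, and finally to $P_A-P_B$. It relies on two outside results:

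1. A Frobenius-norm perturbation bound for the projectors of two matrices of equal rank, which it applies twice. This bound is attributed to Sun in [3, Eq. (1.2b)].
2. The identifiability theorem of [2], which supplies the ranks of $A$ and $B$ and the identity $\mathbb U=\ker A^{\mathsf T}$.

Our observation is that **$B$ need not be compared with any noiseless matrix.** It suffices that each column of $B$ is nearly orthogonal to $\mathbb U$. This removes the matrix $A$, the question of its rank, the sign alignment and the projector bound. What is left of the rank question concerns only the noisy matrix $B$, and it is settled by evaluating one polynomial at one point. We also avoid the two steps of [1] that produce the factor $\sqrt{2r}$: bounding $\|Z_i\|_{\mathrm F}$ by $\sqrt r\,\epsilon$, and bounding the distance between two normals by $\sqrt2$ times the sine of their angle.

The individual ingredients are classical. Controlling a subspace error by a residual is the idea behind the $\sin\Theta$ theorems of Davis and Kahan [4] and Wedin [5], and our last step is an easy case of its trace form [6, Lemma 4.2]. The angle estimate inside Lemma 1 is the hyperplane case of a known spectral-norm bound [3, Eq. (1.2c)]. The link between distinct representatives and generic rank is also classical; see Edmonds [7]. We prove what we need of these directly.

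Besides basic linear algebra, we use two textbook facts:

- A nonzero real polynomial vanishes only on a set of Lebesgue measure zero.
- *Hall's theorem* [8]: if any $\ell$ of the finite sets $S_1,\dots,S_N$ cover at least $\ell$ elements, for every $\ell$, then there are distinct $j_1\in S_1,\dots,j_N\in S_N$.

Neither is needed for part (a).

## III. Proof

We first show that each $b_i$ is nearly orthogonal to $\mathbb U$ (Lemma 1), and then that $B$ almost surely has full rank (Lemma 2). The theorem follows by summing over $i$.

One inequality is used twice, for $M=V_i$ and for $M=B$. If $M$ has linearly independent columns, then

$$\|P_Mx\|\le\frac{\|M^{\mathsf T}x\|}{\sigma(M)}\qquad\text{for all }x.\tag{3}$$

Indeed, a thin singular value decomposition $M=Q\Sigma R^{\mathsf T}$ gives $\|M^{\mathsf T}x\|=\|\Sigma Q^{\mathsf T}x\|\ge\sigma(M)\|Q^{\mathsf T}x\|=\sigma(M)\|P_Mx\|$.

**Lemma 1.** *If **C1** and **C5** hold and $\|Z_i\|_2\le\epsilon$, then $\|P_{\mathbb U}b_i\|\le\epsilon/\delta$.*

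*Proof.* Since $U_i$ has more rows than columns, some unit vector $a\in\mathbb R^{\Omega_i}$ satisfies $U_i^{\mathsf T}a=0$. As a vector of $\mathbb R^m$, $a$ is orthogonal to $\mathbb U$. If $\theta$ is the angle between $a$ and $b_i$, then

$$\|P_{\mathbb U}b_i\|\ \le\ \sin\theta\ =\ \|P_{V_i}a\|\ \le\ \frac{\|V_i^{\mathsf T}a\|}{\delta}\ =\ \frac{\|Z_i^{\mathsf T}a\|}{\delta}\ \le\ \frac\epsilon\delta.$$

The first step holds because $\mathbb U\subset a^\perp$. The second holds because $V_i$ spans the hyperplane $b_i^\perp$ of $\mathbb R^{\Omega_i}$. The third is (3). ∎

**Lemma 2.** *Under **C1**–**C5**, $\sigma(B)>0$ almost surely.*

*Proof.* Define $c_i\in\mathbb R^{\Omega_i}$ by $\langle c_i,x\rangle=\det[V_i\ \ x]$ for $x\in\mathbb R^{\Omega_i}$. This vector is polynomial in $V_i$, is orthogonal to the columns of $V_i$, and is nonzero exactly when $V_i$ has rank $r$. In that case it is a multiple of $b_i$. So, with $C=[c_1,\dots,c_N]\in\mathbb R^{m\times N}$, the polynomial

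$$f(V_1,\dots,V_N)=\det(C^{\mathsf T}C)\tag{4}$$

is nonzero exactly when every $V_i$ has rank $r$ and $\sigma(B)>0$.

By **C3** and Hall's theorem, there are distinct $j_i\in\Omega_i$. Evaluate $f$ at the point where the columns of $V_i$ are the coordinate vectors $e_j$, $j\in\Omega_i\setminus\{j_i\}$. There $c_i=\pm e_{j_i}$, so $f=1$. Hence the zero set of $f$ has measure zero. By **C4**, $(V_1,\dots,V_N)$ has a joint density, so it avoids this set almost surely. ∎

*Proof of Theorem 1.* Part (b) follows from Lemma 2 and part (a). For (a), $\sigma(B)>0$ and **C2** give $\dim\hat{\mathbb U}=r$. Let $u_1,\dots,u_r$ be an orthonormal basis of $\mathbb U$. Expanding the Frobenius norm and using $P_{\hat{\mathbb U}}=I-P_B$,

$$d_{\mathbb G}(\mathbb U,\hat{\mathbb U})^2=r-\operatorname{tr}(P_{\mathbb U}P_{\hat{\mathbb U}})=\operatorname{tr}(P_{\mathbb U}P_B)=\sum_{k=1}^r\|P_Bu_k\|^2.$$

Now apply (3), exchange the order of summation, and use Lemma 1:

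$$\sigma(B)^2\,d_{\mathbb G}(\mathbb U,\hat{\mathbb U})^2\ \le\ \sum_{k=1}^r\sum_{i=1}^N\langle b_i,u_k\rangle^2\ =\ \sum_{i=1}^N\|P_{\mathbb U}b_i\|^2\ \le\ (m-r)\frac{\epsilon^2}{\delta^2}.\qquad∎$$

## IV. Subspace Orientation and Sampling

The talk accompanying [1] states (1) for *almost every* $\mathbb U$. Both the talk and the paper also apply it with $\epsilon=0$, where the noise has no density. Theorem 1(a) covers these situations whenever the denominator is nonzero. Here we show that, for fixed noise, a generic orientation of $\mathbb U$ ensures this.

Let $X\in\mathbb R^{m\times r}$ be a basis of $\mathbb U$, and let $X[\Omega_i]$ consist of its rows in $\Omega_i$. Each projection may be given in its own basis, so we write $U_i=X[\Omega_i]G_i$ with $G_i$ invertible.

**Proposition 1.** *Assume **C1**–**C3**. Fix invertible $r\times r$ matrices $G_i$ and arbitrary $(r+1)\times r$ matrices $Z_i$, possibly zero. For Lebesgue-almost every $X$, all the matrices $V_i=X[\Omega_i]G_i+Z_i$ have rank $r$, and $\sigma(B)>0$.*

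The first paragraph of the proof is the argument used by Dau, Song, Dong and Yuen [9, Lemmas 1–5] to construct sparse generator matrices of MDS codes.

*Proof.* Let $W$ be the $m\times N$ matrix with a separate variable in each position $(j,i)$ with $j\in\Omega_i$, and zeros elsewhere. Delete any set $J$ of $r$ rows. By **C3**, the sets $\Omega_i\setminus J$ satisfy Hall's condition. A system of distinct representatives gives a monomial in the determinant of the remaining $N\times N$ matrix, and no other permutation gives the same monomial. So this determinant is a nonzero polynomial. Fix real values of the variables at which these finitely many determinants are all nonzero.

Then $\ker W^{\mathsf T}$ has dimension $r$, and no nonzero vector in it vanishes on $r$ coordinates. Let $X_0$ be a basis of this kernel. Each $X_0[\Omega_i]G_i$ therefore has rank $r$, and the $i$th column of $W$ is normal to it. The columns of $W$ are independent, so with $f$ as in (4), the polynomial

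$$g(X)=f\big(X[\Omega_1]G_1,\dots,X[\Omega_N]G_N\big)$$

is nonzero at $X_0$. Since $f$ is homogeneous, $g$ is the top-degree part of

$$X\mapsto f\big(X[\Omega_1]G_1+Z_1,\dots,X[\Omega_N]G_N+Z_N\big).$$

This polynomial is therefore nonzero, and it vanishes only on a set of measure zero. ∎

With zero noise, Proposition 1 and Theorem 1(a) give $\hat{\mathbb U}=\mathbb U$ for almost every $\mathbb U$. Any $r$-dimensional subspace with the same projections lies in $\ker B^{\mathsf T}$, and so equals $\mathbb U$. The sufficiency half of [2, Theorem 1] thus follows from our argument without having been assumed.

## V. Tightness

Example 1 extends to all dimensions, using the maximal-overlap sampling pattern of [1, Sec. IV].

**Proposition 2.** *For all $1\le r<m$ and $\gamma<1$, there is an instance satisfying **C1**–**C5**, with $\mathbb U$ in general position, in which the error almost surely exceeds $\gamma$ times the right side of (2).*

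*Proof.* Let $\Omega_i=\{1,\dots,r,r+i\}$ for $i=1,\dots,N=m-r$. These sets satisfy **C1**–**C3**. Start with $X=[e_1,\dots,e_r]$ and $U_i=X[\Omega_i]$. Let every $Z_i$ equal the matrix $Z$ whose only nonzero entry is $t>0$, in position $(r+1,1)$. Then

$$\|Z_i\|_2=t,\qquad\sigma(V_i)\ge1,\qquad b_i=\frac{e_{r+i}-te_1}{\sqrt{1+t^2}}.$$

The last $N$ rows of $B$ form $I/\sqrt{1+t^2}$, so $\sigma(B)\ge1/\sqrt{1+t^2}$. The estimate $\hat{\mathbb U}$ is spanned by $e_1+t\sum_ie_{r+i}$ and $e_2,\dots,e_r$, so $d_{\mathbb G}(\mathbb U,\hat{\mathbb U})^2=Nt^2/(1+Nt^2)$. With $\epsilon=t$ and $\delta=1$, the ratio $\rho$ of the left side of (2) to the right side satisfies

$$\rho\ \ge\ \frac1{\sqrt{(1+t^2)(1+Nt^2)}}.$$

Choose $t$ so small that $\rho>\gamma$. Then increase $\epsilon$ and decrease $\delta$ slightly, keeping $\rho>\gamma$.

Since the $V_i$ and $B$ have full column rank, $\rho$ is continuous in $(X,Z_1,\dots,Z_N)$ near this point. The strict inequalities $\rho>\gamma$, $\|Z_i\|_2<\epsilon$ and $\sigma(V_i)>\delta$ therefore persist when $X$ ranges over a small ball and each $Z_i$ ranges over a small ball around $Z$. Take $X$ in general position in the first ball, and let $\nu$ be uniform on the second. ∎

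## VI. Conclusions

The bound of [1] follows from using the smallest singular value twice: once for each observed projection and once for the matrix of normals. Under the same hypotheses **C1**–**C5**, this argument applies to every $r$-dimensional subspace and replaces $\sqrt{2r(m-r)}$ by the worst-case optimal factor $\sqrt{m-r}$. The bound still depends on $\sigma(B)$, and we do not address the question raised in [1] of finding bounds that avoid this term.
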